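# Almost Global Formation Control of Arbitrary Shapes for Anonymous Reduced Attitudes by a Periodic Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In intrinsic formation control of reduced attitudes, all agents obey one pairwise law and a designed graph selects the shape. This paper shows that the designed graph, and with it the agent labels, can be dropped if the common gain may be periodic in time and take both signs. For every $N\ge4$ and every configuration of $N$ points on the sphere, we construct a smooth periodic gain for all-to-all coupling. Under this gain the configuration, taken up to rotations, reflections and relabelings, is at rest, is Lyapunov stable, and attracts almost every initial state. The five Platonic solids are included. Outside an explicit algebraic hypersurface of configurations, the formation also attracts a full neighborhood. For every $N\ge 4$ there are shapes that no time-invariant gain makes almost globally attractive.

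*Keywords:* Attitude control; formation control; anonymous agents; periodic feedback; almost global stability.

## 1 Introduction

Coordination problems for antennas, cameras and spacecraft often involve only the pointing direction of each body. This direction, the reduced attitude, evolves on the sphere $\mathcal S^2$. The topology of the sphere rules out continuous global stabilization, so the natural goal is stability together with convergence from almost every initial state. For consensus this goal is reached in [4].

For formations, an intrinsic approach has been developed in [1–3]. Each agent adds up the interactions with its neighbors, weighted by one common function of distance, and no agent evaluates a formation error. Ring graphs give antipodal and cyclic patterns [3], and the complete graph on four agents gives the regular tetrahedron almost globally [2]. Zhang, He, Hong and Hu [1] obtain all five Platonic solids with local exponential stability, using specially designed graphs for the cube and the dodecahedron. They leave almost global stability open and suggest that further shapes should be attainable.

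A designed graph tells each agent which role it plays. So do the link-by-link targets of other almost global formation laws, such as the planar law in [5]. On the complete graph the agents are anonymous, and the problem becomes self-assembly of identical particles under an isotropic force. Cohn and Kumar [6] design potentials whose ground states are the cube and the dodecahedron, but a ground state theorem does not exclude other attractors. These are excluded for the logarithmic energy of at most six points on $\mathcal S^2$ in [7], by computer algebra.

This paper keeps the protocol of [1], takes the complete graph, and lets the gain depend on a shared clock. The shape is then stored in the gain, which may change sign. The contributions, all for $N\ge4$, are as follows.

1. Every formation can be made stationary, Lyapunov stable and almost globally attractive by a smooth periodic gain. A generic formation also attracts a full neighborhood (Theorem 5.3).
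2. The time dependence cannot be removed in general (Proposition 3.1).
3. With a bounded nonperiodic gain, every formation can in addition be made to attract a full neighborhood (Corollary 5.4). For a generic formation required only at integer times, the local convergence can be made exponential (Proposition 5.5).

Periodic feedback stabilizes controllable driftless systems when the inputs may depend on the entire state [8], which they cannot here. Lie bracket approximations have been used for labelled formations [9] and for ensembles of states [10]. A uniform approximation is not enough for our purpose, since an arbitrarily small error may create attractors near the symmetric configurations, which anonymous agents cannot leave. Our main tool is a construction whose error vanishes there faster than the motion it produces.

We borrow reconstruction from unlabelled distances from [11], the use of double brackets to multiply a vector field by a function from the circle of ideas in [12], navigation functions from [13], and density functions from [14].

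## 2 Notation and Preliminary

Throughout, $N\ge4$, and $\mathcal X=(\mathcal S^2)^N$ carries the product metric and volume. The words *invariant* and *equivariant* refer to the group $O(3)\times S_N$. Positive constants $c,C,k$ may change from line to line and never depend on the small parameter $\varepsilon$.

### 2.1 Relative Coordinates

Let $\mathcal E$ be the set of the $m=\binom N2$ edges of the complete graph. For $\Gamma\in\mathcal X$ put $\xi_{ij}=\Gamma_i^T\Gamma_j$. The vector $\xi(\Gamma)\in\mathbb R^{\mathcal E}$ determines $\Gamma$ up to $O(3)$. The $i$-th component of $\nabla\xi_{ij}$ is $\Gamma_j-\xi_{ij}\Gamma_i$, so

$$|\nabla\xi_{ij}|^2=2(1-\xi_{ij}^2),\qquad \langle\nabla\xi_{ij},\nabla\xi_{ik}\rangle=\xi_{jk}-\xi_{ij}\xi_{ik}.\tag{1}$$

A tangent vector is *vertical* if it is an infinitesimal rotation of $\Gamma$. When the $\Gamma_i$ span $\mathbb R^3$, the vertical vectors are exactly those orthogonal to every $\nabla\xi_e$.

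### 2.2 Unlabelled Distances

Regard $z\in\mathbb R^{\mathcal E}$ as a symmetric matrix with unit diagonal, and let $g_I(z)$ be its principal minor on the index set $I$. The polynomial $\Theta=\sum_{|I|=4}g_I^2$ vanishes on $\xi(\mathcal X)$. These are the constraints used in [1].

For a permutation $\pi$ of $\mathcal E$ write $z^\pi=(z_{\pi(e)})_e$. We identify $S_N$ with the edge permutations that it induces. Define

$$\Delta_0(z)=\Big[\prod_e(1-z_e^2)\prod_{e\ne e'}(z_e-z_{e'})\prod_{i,j,k\ \rm distinct}(z_{jk}-z_{ij}z_{ik})\prod_{|I|=3}g_I(z)\prod_{\pi\notin S_N}\Theta(z^\pi)\Big]^2 .$$

This polynomial is $S_N$-invariant. We call $\Gamma$ *generic* if $\Delta_0(\xi(\Gamma))\neq0$. The next lemma is a spherical form of a theorem in [11].

**Lemma 2.1.** *Generic configurations form an open set of full measure. If $\Gamma\in\mathcal X$ and $\Delta_0(\xi(\Gamma)^\pi)\ne0$, then $\pi\in S_N$.*

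*Proof.* See Appendix A.1. ∎

### 2.3 Analytic Sets and Commutators

We use the following standard results.

- **(F1)** The ring of real analytic functions on $\mathcal X$ is Noetherian [15].
- **(F2)** A proper analytic subset of $\mathcal X$ has measure zero. Either its complement is connected, or in some open set it is a nonempty analytic hypersurface [16,17].
- **(F3)** If $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|f|\ge c|g|^k$. Near a zero of an analytic function $f$, one has $|\nabla f|\ge c|f|^\theta$ for some $\theta<1$ [17].
- **(F4)** Each point in the closure of a semianalytic set is the initial point of an analytic arc that otherwise lies in the set [16].
- **(F5)** Let $X_1,\dots,X_\ell$ be vector fields of $C^{\ell+3}$ norm at most one. The iterated group commutator of their time-$r$ flows, suitably ordered, equals $\mathrm{id}+r^\ell[X_\ell,[\dots,[X_2,X_1]\dots]]+O(r^{\ell+1})$ in local coordinates [18]. By Taylor's theorem the error is uniform in the $C^1$ norm.

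Given a nonnegative analytic function $\delta$, a smooth function or vector field on $\{\delta>0\}$ is *$\delta$-tame* if it and each of its derivatives are $O(\delta^{-k})$, with $k$ depending on the derivative. Sums and products of tame functions are tame. So are reciprocals and square roots of tame functions bounded below by $c\delta^k$.

## 3 Reduced Attitude Control

The kinematics is $\dot\Gamma_i=\omega_i\times\Gamma_i$, and every agent applies

$$\omega_i=-\sum_{j\ne i}h(t,\xi_{ij})\,\Gamma_i\times\Gamma_j ,$$

with a common gain $h:\mathbb R\times[-1,1]\to\mathbb R$. As in [1], this needs only relative measurements in the body frame. With the notation $F[g]=\sum_e g(\xi_e)\nabla\xi_e$, the closed-loop system is

$$\dot\Gamma=-F[h(t,\cdot)](\Gamma).\tag{2}$$

For a desired configuration $\Gamma^*$, the *formation* $\mathcal M$ is its orbit under $O(3)\times S_N$. Reflections and relabelings have to be allowed, because they preserve both (2) and the volume.

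**Problem 1.** Given $\Gamma^*$, find a gain for which $\mathcal M$ consists of equilibria of (2), is Lyapunov stable, and attracts almost every initial state.

We first show that time-invariant gains do not suffice.

**Proposition 3.1.** *Let $\Gamma^*$ consist of $N-1$ coincident agents and one other agent, at inner product $v<1$ from them. No time-invariant Lipschitz gain makes $\mathcal M$ attract almost every initial state.*

*Proof.* Take $f'=h$ with $f(1)=0$. The energy $E=\sum_e f(\xi_e)$ does not increase along (2), so almost global attraction forces $E\ge E(\Gamma^*)=(N-1)f(v)$ everywhere. Comparison with consensus gives $f(v)\le0$. Comparison with two clusters of sizes $2$ and $N-2$ gives $(N-3)f(v)\ge0$. Hence $E\ge0$, and configurations with two clusters show that $f\ge0$.

Suppose $f(s)>0$ for some $s\in(v,1)$. Then $\{E<f(s),\ \xi_e>s\ \text{for all } e\}$ is a nonempty, open, forward invariant set at positive distance from $\mathcal M$. If there is no such $s$, every state near consensus is an equilibrium. Both cases contradict the assumed attraction. ∎

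## 4 Design of Gain

This section shows that one period of (2) can imitate a small step along a prescribed equivariant vector field. Fix a nonzero real polynomial $q$. All gains below vanish at its roots in $[-1,1]$. Put

$$\Delta(z)=\Delta_0(z)\prod_e q(z_e)^2,\qquad D=\{z\in(-1,1)^{\mathcal E}:\Delta(z)>0\}.$$

We also write $\Delta$ for $\Delta\circ\xi$.

### 4.1 The Exceptional Set

The zero set of $\Delta$ cuts $\mathcal X$ into chambers, and we have to pass between them. Let $\mathcal H$ be the group generated by the flows of $F[qp]$, with $p$ a polynomial. Its elements are equivariant analytic diffeomorphisms. Define

$$\Sigma=\{\Gamma:\Delta(\Phi\Gamma)=0\ \text{for all }\Phi\in\mathcal H\},\qquad \Omega=\mathcal X\setminus\Sigma .$$

By (F1), finitely many elements $\Phi_1,\dots,\Phi_n$ suffice in this definition. Set

$$\delta_j=\Delta\circ\Phi_j,\qquad \delta=\sum_j\delta_j,\qquad \varpi=\sum_j e^{-1/\delta_j}.$$

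Both $\delta$ and $\varpi$ vanish exactly on $\Sigma$, and $\varpi=O(\delta^k)$ for every $k$. The function $\varpi^{1/2}$ is Lipschitz, being the Euclidean norm of the smooth vector $(e^{-1/(2\delta_j)})_j$.

**Lemma 4.1.** *The invariant open set $\Omega$ is connected and has full measure.*

*Proof.* See Appendix A.2. ∎

### 4.2 Building Blocks

Let $Q$ be a closed coordinate cube whose concentric dilate $3Q$ lies in $D$. We call the projections of a cube on the $m$ axes its *windows*. The windows of $3Q$ are pairwise disjoint and avoid $\pm1$ and the roots of $q$, since $\Delta\neq0$ on $3Q$. Let

$$S_Q=\{\Gamma:\xi(\Gamma)^\sigma\in3Q\text{ for some }\sigma\in S_N\}.$$

If each of the $m$ windows contains one of the $m$ numbers $\xi_e$, then $\xi^\pi\in3Q$ for some $\pi$, and $\pi\in S_N$ by Lemma 2.1. Therefore

$$\Gamma\notin S_Q\ \Longrightarrow\ \text{some window of }3Q\text{ contains no }\xi_e(\Gamma).\tag{3}$$

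Order the edges $e_1,\dots,e_m$ so that consecutive edges are adjacent. For example, list the rows $\{ij:j>i\}$ in turn, with $j$ alternately increasing and decreasing. Put

$$u_e=\frac{\nabla\xi_e}{2(1-\xi_e^2)},\qquad H[a]=\sum_e a(\xi_e)u_e,\qquad \kappa=\prod_{k<m}(u_{e_k}\xi_{e_{k+1}}).$$

For $a$ supported in $(-1,1)$, the field $H[a]$ is of the form $F[g]$. By (1), $\kappa$ is a rational function of $\xi$, and $1/\kappa$ is $\Delta$-tame on $D$. For a function $A$ on $D$, define the equivariant field

$$\mathrm{Sym}\,A=\sum_{\sigma\in S_N}A(\xi^\sigma)\,u_{\sigma(e_m)},$$

extended by zero where $\Delta=0$. From now on $\ell=2m-1$.

**Lemma 4.2.** *For each $k$, let $a_k(s)$ be smooth and supported in the $e_k$-window of $\frac32Q$. Let $\tilde a_k(s)$ be smooth, equal to one on that window, and supported in the $e_k$-window of $2Q$. Then*

$$\mathrm{Sym}\Big(\kappa\prod_k a_k(z_{e_k})\Big)$$

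*is a linear combination, with fixed coefficients, of $3^{m-1}$ iterated brackets of length $\ell$. The entries of each bracket are $H[a_1]$ and, for each $k\ge2$, a pair $H[s^ia_k],H[s^{2-i}\tilde a_k]$ with $i\in\{0,1,2\}$.*

*Proof.* Write $T(a,\tilde a)X=[H[a],[H[\tilde a],X]]$. Suppose that near some point only one edge $e$ contributes to $H[a]$ and $H[\tilde a]$. Since $u_e\xi_e=1$, expansion gives

$$T(a,\tilde a)X=(a'\tilde a'-a\tilde a'')(X\xi_e)u_e+a\tilde a\,Y_0+a'\tilde a\,Y_1+a\tilde a'\,Y_2,$$

where the fields $Y_i$ do not depend on $a,\tilde a$. Now define

$$T_k=-\tfrac14\big(T(s^2a_k,\tilde a_k)-2T(sa_k,s\tilde a_k)+T(a_k,s^2\tilde a_k)\big).$$

The combination in parentheses replaces $a(s)\tilde a(r)$ by $(s-r)^2a(s)\tilde a(r)$ before differentiating and setting $r=s$. This removes the terms with at most one derivative and turns $a'\tilde a'-a\tilde a''$ into $-4a\tilde a$. Thus, near such a point,

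$$T_kX=a_k(\xi_e)(X\xi_e)u_e.\tag{4}$$

Consider $T_m\cdots T_2H[a_1]$. It vanishes off $S_Q$, because by (3) one entry of each bracket vanishes locally there. On $S_Q$, equivariance lets us assume $\xi\in3Q$. Then only $e_k$ contributes at the $k$-th step, and (4) yields $\kappa\prod_ka_k(\xi_{e_k})\,u_{e_m}$. This is the asserted field, since only $\sigma=\mathrm{id}$ contributes to it. ∎

### 4.3 Decomposition of Vector Fields

Let $V^{\rm h}$ denote the orthogonal projection of a field $V$ on the span of the $\nabla\xi_e$. Put $\eta=1/(4\ell)$.

**Lemma 4.3.** *Let $V$ be an equivariant $\Delta$-tame field on $\{\Delta>0\}$. Then $e^{-1/\Delta}V^{\rm h}$, extended by zero, equals $\sum_{\nu\ge1}b_\nu B_\nu$, where $b_\nu\ge0$ and $B_\nu$ is a bracket of $\ell$ fields $F[g]$ of $C^{\ell+3}$ norm at most one. There are cubes $Q_\nu$ of side $s_\nu$, with $3Q_\nu\subset D$, and numbers $R_\nu\ge1/s_\nu$ such that:*

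*(a) each gain $g$ in $B_\nu$ is supported in a window of $2Q_\nu$, and each window is used;*

*(b) $\nu\le CR_\nu^{2m}$ and, for every $p$,*

$$\|g\|_{C^p}\le C_pR_\nu^{k_p},\qquad b_\nu\le C_pR_\nu^{-p}\min_{3Q_\nu}e^{-(1-\eta)/\Delta}.\tag{5}$$

*Proof.* We first write $V^{\rm h}=\mathrm{Sym}\,A$ with $A$ tame on $D$.

On $\{\Delta>0\}$ the Gram matrix of the $\nabla\xi_e$ has constant rank $2N-3$. Its pseudoinverse is rational, with denominator a power of the sum of the principal minors of that order, and is therefore tame by (F3). Applying it to the vector $(V\xi_e)_e$ gives $V^{\rm h}=\sum_e f_eu_e$. The coefficients $f_e$ are tame, are unchanged by $O(3)$, and are permuted by $S_N$.

It suffices to extend $f=(m/N!)f_{e_m}$ to a tame function $A$ on $D$ with $A\circ\xi=f$. Put $A=0$ where $g_{\{1,2,3\}}<0$. Where this minor is positive, Cholesky factorization gives unit vectors $y_1,y_2,y_3$ with inner products $z_{12},z_{13},z_{23}$. For $k>3$ determine $y_k$ from $y_k^Ty_i=z_{ik}$, $i\le3$, and let $\Gamma(z)=(y_k/|y_k|)_k$. With a smooth $\chi$ supported in $(\frac12,2)$ and $\chi(1)=1$, set

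$$A(z)=f(\Gamma(z))\;\chi\!\Big(\frac{\Delta(\Gamma(z))}{\Delta(z)}\Big)\prod_k\chi(|y_k|^2).$$

The cutoffs make $A$ tame. If $z=\xi(\Gamma)$, then $\Gamma(z)$ is congruent to $\Gamma$, so $A(z)=f(\Gamma)$.

Next take a Whitney partition of unity $\{\varphi_Q\}$ on $D$ [19, §1.4]. Its cubes have bounded overlap and sides $s_Q<1$ comparable to a small multiple of $\Delta$, and $\|\varphi_Q\|_{C^p}\le C_ps_Q^{-p}$. Since $\Delta$ is Lipschitz, we can arrange $3Q\subset D$ and $\min_{3Q}\Delta\ge(1-\eta/2)\max_{3Q}\Delta$.

Expand $\varphi_Qe^{-1/\Delta}A/\kappa$ in a real Fourier series on $2Q$. Multiply the series by a product of cutoffs equal to one on $Q$ and supported in $\frac32Q$. The term of frequency $\mathbf k\in\mathbb Z^m$ is then a multiple of a product $\prod a_k$ as in Lemma 4.2. By integration by parts, its coefficient is at most

$$C_p(1+|\mathbf k|)^{-p}s_Q^{-k_p}\max_Qe^{-1/\Delta}\ \le\ C_p'R^{-p}\min_{3Q}e^{-(1-\eta)/\Delta},\qquad R=\frac{1+|\mathbf k|}{s_Q}.$$

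The spare factor $e^{-\eta/(2\Delta)}$ has absorbed the powers of $s_Q$.

Apply Lemma 4.2 to each term. Each derivative of the resulting gains is bounded by a power of $R$. Divide the gains by a fixed multiple of a fixed power of $R$ to normalize the fields, and absorb signs in the first entry. This gives (5). There are $O(R_0^{2m})$ brackets with $R\le R_0$, so numbering them by increasing $R$ completes (b). ∎

### 4.4 Realization by a Periodic Gain

The *period map* of a 1-periodic gain is the flow of (2) from time $0$ to time $1$. Put $\gamma=1/(2\ell)$.

**Theorem 4.4.** *Let $V$ be an equivariant $\delta$-tame field on $\Omega$, and let $Z=\varpi V$. For every small $\varepsilon>0$ there is a smooth 1-periodic gain, vanishing at the roots of $q$ and vanishing to infinite order at integer times, whose period map $P$ fixes $\Sigma$ pointwise and has the following properties.*

*(a) For every invariant $\delta$-tame function $f$,*

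$$|f\circ P-f-\varepsilon Zf|\le C\delta^{-k}(\varepsilon\varpi)^{1+\gamma}\quad\text{on }\Omega.$$

*(b) For every smooth invariant function $\rho$ on $\Omega$, uniformly on compact subsets,*

$$(\rho\circ P)\,\mathrm{Jac}\,P=\rho+\varepsilon\,\mathrm{div}(\rho Z)+O(\varepsilon^{1+\gamma}).$$

*Proof.* **Commutators.** Since $\delta\ge\delta_j$, the field $(\Phi_j)_*V$ is $\Delta$-tame on $\{\Delta>0\}$. Apply Lemma 4.3 to it, suppressing $j$ in the notation. Let $K_\nu$ be the group commutator (F5) belonging to $B_\nu$, with $r_\nu=(\varepsilon b_\nu)^{1/\ell}$. Then

$$K_\nu=\mathrm{id}+\varepsilon b_\nu B_\nu+O\big((\varepsilon b_\nu)^{1+1/\ell}\big)\quad\text{in }C^1.\tag{6}$$

Moreover, $K_\nu$ is exactly the identity off $S_{Q_\nu}$. Indeed, (5) gives $r_\nu\le C\varepsilon^{1/\ell}s_\nu$, so for small $\varepsilon$ no $\xi_e$ moves by $s_\nu/2$ while the commutator is executed. If $\Gamma\notin S_{Q_\nu}$, then by (3) one window of $2Q_\nu$ stays empty throughout. One of the flows therefore acts trivially along the whole trajectory, and an iterated commutator with a trivial entry is trivial.

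**The gain.** Define

$$P=\prod_{j=1}^n\ \Phi_j^{-1}\circ\Big(\prod_{\nu\geq 1} K_\nu\Big)\circ\Phi_j .$$

Each $\Phi_j^{\pm1}$ and each $K_\nu$ is a finite composition of flows of fields $F[g]$. Such a flow is produced by (2) in any given time slot if the gain is $g$ times a suitable bump function of time.

Divide $[0,1]$ into $3n$ intervals, one for each of the displayed factors. In an interval belonging to an infinite product, give $K_\nu$ a slot of length proportional to $\nu^{-2}$. In that slot, each derivative of the gain is at most $Cr_\nu$ times a power of $R_\nu$. By (5) this tends to zero as $\nu\to\infty$. Hence the gain is smooth also where the slots accumulate, and its period map is $P$.

The map $P$ is the ordered product of the conjugates $\Phi_j^{-1}K_\nu\Phi_j$. They satisfy (6) with $\Phi_j^*B_\nu$ in place of $B_\nu$. Each is supported in the set $\Phi_j^{-1}S_{Q_\nu}\subset\Omega$, on which

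$$b_\nu\le C\nu^{-2}\varpi^{1-\eta}\tag{7}$$

by (5). In particular $P$ fixes $\Sigma$.

**The error.** Fix $\Gamma\in\Omega$, and use normal coordinates on the ball of radius $c\,\varpi(\Gamma)^{1/2}$ about it. On this ball $\varpi\le C\varpi(\Gamma)$, because $\varpi^{1/2}$ is Lipschitz. Let $b$ be the sum of $b_\nu$ over all pairs $(j,\nu)$ whose supporting sets meet the ball. By (7), $b\le C\varpi(\Gamma)^{1-\eta}$. Hence, by induction, all partial products move $\Gamma$ by at most $C\varepsilon b$ and keep it in the ball.

Put $\tilde Z=\sum_{j,\nu}b_\nu\Phi_j^*B_\nu$. The fields $\Phi_j^*B_\nu$ are uniformly bounded in $C^2$. Adding the displacements in (6), and multiplying the derivatives, we obtain at $\Gamma$

$$|P-\mathrm{id}-\varepsilon\tilde Z|+|DP-I-\varepsilon D\tilde Z|\le C(\varepsilon b)^2+C(\varepsilon b)^{1+1/\ell}\le C(\varepsilon\varpi)^{1+\gamma}.$$

The last step uses $(1-\eta)(1+1/\ell)\ge1+\gamma$. The displacement is $O(\varepsilon\delta)$, so $\delta$ stays comparable to $\delta(\Gamma)$ between $\Gamma$ and $P\Gamma$. Taylor's formula now gives (a) and (b) with $\tilde Z$ in place of $Z$.

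Finally, $Y=\tilde Z-Z$ is equivariant and vertical, so it annihilates invariant functions. The invariant function $\mathrm{div}(\rho Y)$ is then orthogonal to all invariant test functions, and hence is zero. ∎

## 5 Stability Analysis of Desired Formations

Let $q$ have the numbers $\xi_e(\Gamma^*)$ as its roots. Every point of $\mathcal M$ is then an equilibrium for all gains of Section 4, and $\mathcal M\subset\Sigma$.

The function $\sum_eq(\xi_e)^2$ vanishes on only finitely many orbits. We can therefore choose a smooth invariant function $W$ that equals it near $\mathcal M$ and is positive off $\mathcal M$.

### 5.1 Choice of Vector Field

We need a field that leads to $\mathcal M$ without running into the rest of $\Sigma$. We start from a navigation function in the style of [13].

**Lemma 5.1.** *There are $a,w_0>0$ and an equivariant $\delta$-tame field $V_0$ on $\Omega$ such that $L=a\log W-\log\delta$ satisfies:*

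*(a) $L$ is $\delta$-tame and unbounded below, and its critical set $\mathcal K$ is compact in $\Omega$;*

*(b) $V_0L\le0$, and $V_0L\le-c\delta^k$ outside any given neighborhood of $\mathcal K$;*

*(c) $V_0W\le-c\delta^k$ on $\Omega\cap\{W\le w_0/2\}$.*

*Proof.* Take $w_0$ so small that $W=\sum_eq(\xi_e)^2$ near $\{W\le w_0\}$ and, by (F3), $\nabla W\ne0$ on $\{0<W\le w_0\}$.

We claim that, for large $a$ and small $w_0$, the equation

$$sW\nabla\delta=\delta\nabla W\tag{8}$$

has no solution with $\Gamma\in\Omega$, $W\le w_0$ and $0<s\le1/a$. Otherwise (F4) gives an analytic arc of solutions $(\Gamma(r),s(r))$ with $\Gamma(0)\in\mathcal M$ and $s(0)=0$. Along it,

$$s(r)\,r(\log\delta)'=r(\log W)'.$$

As $r\to0$, the quantities $r(\log\delta)'$ and $r(\log W)'$ tend to the finite positive orders of vanishing of $\delta$ and $W$. This contradicts $s(0)=0$ and proves the claim.

On a geodesic from $\Gamma^*$ to a point of $\Omega$, the function $\delta$ vanishes to finite order at $\Gamma^*$. Increasing $a$ thus makes $L$ unbounded below. By (F3), $W\ge c\delta^k$, so $L$ is tame.

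Put

$$\alpha=\nabla W,\qquad \beta=W\delta\nabla L=a\delta\nabla W-W\nabla\delta,\qquad p=|\alpha||\beta|+\langle\alpha,\beta\rangle.$$

If $p=0$ at a point of $\Omega\cap\{W\le w_0\}$, then $\beta=-\lambda\alpha$ with $\lambda\ge0$. This is (8) with $s=\delta/(a\delta+\lambda)$, which has been excluded. By (F3), each of $p,|\alpha|,|\beta|$ is therefore at least $c\delta^k$ on $\{W\le w_0\}$.

On $\{W\ge w_0\}$ we have $|\nabla L|\ge|\nabla\delta|/\delta-C$, which tends to infinity as $\delta\to0$ by (F3). So $\mathcal K$ is compact, and $|\nabla L|\ge c$ on this set outside any neighborhood of $\mathcal K$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,w_0/2]$ and supported below $w_0$. Set

$$V_0=-\beta-\chi(W)\frac{|\beta|}{|\alpha|}\alpha .$$

This field is tame. Where $W\ge w_0$ it equals $-\beta$. Where $W\le w_0$ it satisfies

$$\langle V_0,\beta\rangle\le-\frac{|\beta|}{|\alpha|}\min\{p,|\alpha||\beta|\}.$$

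This proves (b). Where $\chi=1$ we have $V_0W=-p$, which proves (c). ∎

The function $L$ may have local minima. The next lemma removes their effect without locating them, by imposing a density condition as in [14].

**Lemma 5.2.** *There are an invariant open set $U\supset\mathcal K$ with compact closure in $\Omega$, numbers*

$$0<w_1<\min\{w_0/2,\min_{\bar U}W\},\qquad \Lambda=1+\max_{\bar U}L,$$

*a smooth invariant $\rho>0$ on $\Omega$, and a smooth equivariant field $Z$ equal to $\varpi V_0$ off $U$, such that $\mathrm{div}(\rho Z)>0$ on the compact set*

$$\mathcal C=\{\Gamma\in\Omega:L\le\Lambda,\ W\ge w_1\}.$$

*Proof.* Let $\mathcal K'\subset\Omega$ be a nonempty compact invariant neighborhood of $\mathcal K$. Choose $y\in\Omega$ with $L(y)<\min_{\mathcal K'}L$. By Lemma 4.1, some connected, relatively compact open subset of $\Omega$ contains $\mathcal K'$ and the orbit of $y$. Let $U$ be the union of its translates under the group, which is still connected and relatively compact. Fix $w_1$ and $\Lambda$ as stated. The set $\mathcal C$ is compact because $\delta\ge w_1^ae^{-\Lambda}$ on it.

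Put $Z_0=\varpi V_0$, $\rho=e^{-\lambda L}$, and

$$g=\mathrm{div}(\rho Z_0)=\rho\,(\mathrm{div}Z_0-\lambda Z_0L).$$

For large $\lambda$ we have $g\ge\rho$ on $\mathcal C\setminus\mathcal K'$. On $\mathcal K'$ we have $g\ge-C\rho$, with $C$ independent of $\lambda$.

Take an invariant cutoff $0\le\varphi\le1$, compactly supported in $U$ and equal to one on $\mathcal K'$ and near $y$. As $\lambda\to\infty$, the contribution to $\int\varphi g$ from a neighborhood of $y$ dominates that from $\mathcal K'$. So we can fix $\lambda$ with $\bar g=\int\varphi g/\int\varphi>0$.

The function $\varphi(\bar g-g)$ has zero integral and compact support in the connected set $U$. By Poincaré duality [20, §5], it is the divergence of a field $Y$ compactly supported in $U$. Averaging over the group makes $Y$ equivariant. Then $Z=Z_0+Y/\rho$ satisfies

$$\mathrm{div}(\rho Z)=(1-\varphi)g+\varphi\bar g>0\quad\text{on }\mathcal C.\qquad∎$$

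### 5.2 Almost Global Stability

We can now solve Problem 1.

**Theorem 5.3.** *Let $N\ge4$ and $\Gamma^*\in(\mathcal S^2)^N$. There is a $C^\infty$ gain, 1-periodic in time, such that in system (2):*

*(a) every point of $\mathcal M$ is an equilibrium;*

*(b) $\mathcal M$ is uniformly Lyapunov stable;*

*(c) for each initial time, all solutions starting in an open set of full measure converge to $\mathcal M$;*

*(d) if $\Gamma^*$ is generic, all solutions starting near $\mathcal M$ converge to $\mathcal M$.*

*Proof.* The field $Z$ of Lemma 5.2 is $\varpi$ times a tame field, so Theorem 4.4 applies. Part (a) follows from the choice of $q$.

Since $\varpi^\gamma=O(\delta^k)$ for every $k$, we can fix $\varepsilon$ so small that the errors in Theorem 4.4 are dominated by the margins in Lemmas 5.1 and 5.2. This gives

$$
\begin{aligned}
W\circ P&<W&&\text{on }\Omega\cap\{W\le w_1\},\\
L\circ P&<L&&\text{on }\Omega\setminus U,\\
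L\circ P&\le\Lambda&&\text{on }U,\\
(\rho\circ P)\,\mathrm{Jac}\,P&\ge(1+c\varepsilon)\rho&&\text{on }\mathcal C.
\end{aligned}\tag{9}
$$

The diffeomorphism $P$ fixes $\Sigma$, so it preserves $\Omega$. Within one period, the distance to $\mathcal M$ changes by at most a fixed factor. It is therefore enough to study the iterates of $P$.

By (9), the sets $\{W<w\}$ with $w\le w_1$ are forward invariant. This proves (b).

Along an orbit in $\mathcal B=\Omega\cap\{W<w_1\}$, both $W$ and $L$ decrease. If $W$ had a positive limit, the upper bound on $L$ would keep the orbit in a compact subset of $\Omega$. Then $W$ would fall by a fixed amount at each step, which is impossible. So every orbit in $\mathcal B$ converges to $\mathcal M$.

Consider an orbit in $\Omega$ that never enters $\mathcal B$. While $L>\Lambda$, it stays in a compact subset of $\Omega\setminus U$, and $L$ falls by a fixed amount at each step. Hence the orbit enters $\mathcal C$, and by (9) it remains there.

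Let $\mathcal C_\infty$ be the compact set of points whose forward orbits stay in $\mathcal C$. Since $P\mathcal C_\infty\subset\mathcal C_\infty$,

$$(1+c\varepsilon)\int_{\mathcal C_\infty}\rho\ \le\int_{P\mathcal C_\infty}\rho\ \le\int_{\mathcal C_\infty}\rho<\infty .$$

Thus $\mathcal C_\infty$ is a null set, and so are its preimages. The open set $\bigcup_{i\ge0}P^{-i}\mathcal B$ therefore has full measure, which proves (c).

For (d) it suffices to show that $\Sigma$ coincides with $\mathcal M$ near $\Gamma^*$. Choose an open neighborhood $O$ of $\Gamma^*$ consisting of generic configurations, on which $q(\xi_e)=0$ only if $\xi_e=\xi_e(\Gamma^*)$. Call $e$ *active* when $q(\xi_e)\ne0$.

Every $\Gamma\in O\setminus\mathcal M$ has an active edge. Choose $\Gamma'\in O\cap\mathcal H\Gamma$ with the largest number of active edges. If some edge is inactive at $\Gamma'$, there are adjacent edges $e,e'$ with $e$ active and $e'$ inactive. The coordinates of $\xi(\Gamma')$ are distinct, so some polynomial $p$ gives $F[qp]=\nabla\xi_e$ at $\Gamma'$. By (1) and genericity, $\langle\nabla\xi_e,\nabla\xi_{e'}\rangle\ne0$. A short flow then activates $e'$ and keeps the active edges active, contradicting maximality. Hence $\Delta(\Gamma')>0$ and $\Gamma\in\Omega$. ∎

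Parts (a)–(c) apply in particular to all five Platonic solids on the complete graph. For a nongeneric formation, the exceptional null set may accumulate at $\mathcal M$. This can be avoided by giving up periodicity.

**Corollary 5.4.** *For every $N\ge4$ and every $\Gamma^*$, there is a smooth gain on $t\ge0$, bounded together with each derivative, for which (a)–(c) hold and $\mathcal M$ attracts a full neighborhood.*

*Proof.* Let $T$ be the time-one map of $-F[2qq']$, produced with a bump function of time. On $\{W\le w_1\}$ this field is $-\nabla W$, so $T$ strictly decreases $W$ there off $\mathcal M$.

Apply $T,P^{n_1},T,P^{n_2},\dots$ in succession. Every partial composition is a diffeomorphism. By Theorem 5.3(c), we can choose $n_i$ so that the initial states not in $\{W<w_1\}$ after the $i$-th block have measure below $1/i$. Inside $\{W<w_1\}$, the function $W$ never increases at integer times, and the infinitely many applications of $T$ force it to zero. ∎

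### 5.3 Exponential Convergence at Sampling Times

Theorem 5.3 gives no rate. A rate can be obtained if the shape may move during each period.

**Proposition 5.5.** *If $N\ge4$ and $\Gamma^*$ is generic, there is a smooth 1-periodic gain whose period map leaves $\mathcal M$ invariant, makes it locally exponentially stable, and attracts almost every state to it.*

*Proof.* Use Section 4 with $q=1$, so that $\mathcal M\subset\Omega$. Let $W$ be invariant, positive off $\mathcal M$, and equal to the squared distance to $\mathcal M$ nearby. Choose a smooth invariant $L$ on $\Omega$ that equals $-\log\delta$ near $\Sigma$, equals $W$ plus a constant near $\mathcal M$, and attains its minimum only on $\mathcal M$. Put $V_0=-\nabla L$.

The set $\Omega\setminus\mathcal M$ is connected. On it, $L$ has a compact critical set and does not attain its infimum, and the sets $\{L\le\Lambda,W\ge w\}$ with $w>0$ are compact. So the proof of Lemma 5.2 applies on $\Omega\setminus\mathcal M$, with $w_1$ as small as desired. The last three inequalities of (9) follow on $\{W\ge w_1\}$. As before, almost every orbit enters $\{W<w_1\}$.

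The group acts freely at a generic configuration. A normal slice at $\Gamma^*$ thus gives coordinates $\zeta$ on the quotient, in which $W=|\zeta|^2$ and $Z=-2\varpi\zeta$. The $C^1$ estimate in the proof of Theorem 4.4 gives

$$P(\zeta)=\zeta-2\varepsilon\varpi\zeta+O(\varepsilon^{1+\gamma}).$$

For small $w_1$, and then small $\varepsilon$, this is a contraction of $\{W\le w_1\}$ into itself. Its fixed point $\zeta_\varepsilon$ is $O(\varepsilon^\gamma)$.

At $\Gamma^*$ the fields $F[p]$ span the tangent space of the quotient. By the inverse function theorem, the time-one map $\Psi$ of one of them takes $0$ to $\zeta_\varepsilon$. The map $\Psi^{-1}P\Psi$ is again a period map, and it has the required properties. ∎

## 6 Conclusion and Future Work

With all-to-all coupling and a shared clock, $N\ge4$ anonymous agents obeying one radial law can assemble any formation on the sphere from almost every initial state. No enumeration of equilibria is needed.

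The result is an existence theorem. The gain depends on the shape, changes sign, and has infinitely many pulses per period. We claim neither a useful global rate nor robustness to perturbations. It remains to decide which formations admit time-invariant gains, and whether the particular closed loops of [1] are almost globally stable.

## Appendix A Proofs

### A.1 Proof of Lemma 2.1

If $\pi\notin S_N$, then $\Delta_0(\xi^\pi)$ contains the factor $\Theta((\xi^\pi)^{\pi^{-1}})=\Theta(\xi)=0$. This proves the second assertion.

For the first, by analyticity it suffices to show that no factor of $\Delta_0\circ\xi$ vanishes identically. This is clear except for the factors $\Theta(\xi^\pi)$. Suppose $\Theta(\xi^\pi)\equiv0$. We show that $\pi\in S_N$.

Consider a configuration in which any three agents are linearly independent. In a nontrivial relation $\sum\lambda_e\nabla\xi_e=0$, no vertex can meet exactly one or two edges with $\lambda_e\neq0$. Hence six edges have independent gradients unless they form a $K_4$. For $|I|=4$, the six functions $\xi_{\pi(e)}$, $e\subset I$, satisfy the nontrivial polynomial relation $g_I=0$. So their edges form a $K_4$, and $\pi$ permutes the copies of $K_4$.

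Let $T$ be a triangle in the image of the $K_4$ on $I$. Put its three agents at one point, and the fourth agent of that image at an orthogonal point. Then $g_I(\xi^\pi)$ is the determinant of the identity plus the adjacency matrix of $\pi^{-1}(T)$. This equals $-2$ for a star and $-1$ for a path, so $\pi^{-1}(T)$ is a triangle.

Thus $\pi$ permutes the triangles, and therefore preserves adjacency of edges. The $N-1$ edges at a vertex are pairwise adjacent and contain no triangle, so their images are the edges at a vertex. This defines a vertex permutation inducing $\pi$. ∎

### A.2 Proof of Lemma 4.1

The analytic set $\Sigma$ lies in $\{\Delta=0\}$, so it is proper. By (F2), it suffices to exclude that $\Sigma$ is, in some open set, a connected analytic hypersurface $\mathcal Y$.

Configurations with two parallel agents, and configurations not spanning $\mathbb R^3$, have codimension at least two. After shrinking $\mathcal Y$ we may assume that it contains neither kind.

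Let $\mathbf n\ne0$ be normal to $\mathcal Y$. Since $\Sigma$ is preserved by rotations and by $\mathcal H$, the vector $\mathbf n$ is orthogonal to the vertical vectors and to every $F[qp]$. Polynomial interpolation gives, at each point of $\mathcal Y$,

$$\sum_{e:\ \xi_e=v}\langle\mathbf n,\nabla\xi_e\rangle=0\qquad\text{whenever }q(v)\ne0.\tag{10}$$

Call an equation $\xi_e=\xi_{e'}$ with $e\ne e'$, or $\xi_e=v$ with $q(v)=0$, a *coincidence*. If no coincidence holds identically on $\mathcal Y$, there is a point of $\mathcal Y$ where none holds. At that point (10) makes $\mathbf n$ vertical, a contradiction.

So some coincidence holds on $\mathcal Y$. Its gradient is nonzero. Thus $\mathcal Y$ is open in the hypersurface it defines, and we may take this gradient as $\mathbf n$.

Suppose that some agent $k$ does not occur in the coincidence. Choose $i$ with $\mathbf n_i\ne0$. Moving $\Gamma_k$ slightly keeps us in $\mathcal Y$. In this way we can arrange that $\xi_{ik}$ differs from all other coordinates and from the roots of $q$, and that $\mathbf n_i^T\Gamma_k\ne0$. But (10) gives $0=\langle\mathbf n,\nabla\xi_{ik}\rangle=\mathbf n_i^T\Gamma_k$, a contradiction.

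Up to relabeling, the remaining case is $N=4$ with $\xi_{12}=\xi_{34}$. A small common rotation of $\Gamma_3,\Gamma_4$ keeps us in $\mathcal Y$. The numbers $\xi_{13},\xi_{14},\xi_{23},\xi_{24}$ are distinct nonconstant analytic functions of this rotation. So we can make them pairwise distinct, and different from $\xi_{12}$ and from the roots of $q$. Then (10) and (1) give

$$0=\langle\nabla\xi_{12}-\nabla\xi_{34},\nabla\xi_{13}\rangle=\xi_{23}-\xi_{14},$$

which is again a contradiction. ∎
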